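# The Optimal Witness Function: Detecting LLM-Generated Text with Minimax Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaDetectGPT separates human from machine text by applying a learned one-dimensional witness function to token log-probabilities. We ask which function there is to learn when the language model was itself trained on the human distribution, and whether any other detector could do better. We answer both questions for a softmax model with $d$ parameters fitted to $n$ tokens. With Gaussian features, the optimal witness is $w^\star(z)=e^z+\beta z$, where $\beta$ can be computed without human text. For passages of $L$ tokens, and detectors holding the training corpus and $m$ further human tokens, the minimax ROC curve is asymptotically $\Phi(z_\alpha+\mu)$, where $\mu^2=Ld(\Lambda d+m+L/2)/n^2$ and $\Lambda$ is explicit. The witness $w^\star$ attains this curve exactly when $m+L=o(d)$. For general sub-Gaussian features, we derive the limiting power of Fast-DetectGPT and show that its length requirement $(n/d)^2$ has the optimal order when $d\gtrsim n^{2/3}$ and $m\lesssim d$.

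## 1 Introduction

Logits-based detectors rest on an empirical regularity: human text surprises a large language model (LLM) more than the model expects to be surprised (Mitchell et al., 2023; Bao et al., 2024). Zhou et al. (2025) showed that detection improves when log-probabilities are first transformed by a learned witness function. Their method, AdaDetectGPT, is guaranteed to approach the best witness in a spline class.

That guarantee treats the human and machine distributions as unrelated. In fact, the second is an estimate of the first. It is then unclear why any function of the model's probabilities should expose the model's own error, which function does so best, and how much is lost by ignoring everything else about the passage.

**Our contribution.** We make the training of the model part of the detection problem. In the softmax model of Section 2, we obtain three results.

- The mean signal of Fast-DetectGPT is $d/n$ per token, whatever the feature distribution and the human parameter. A suitable weight decay removes it entirely.
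- With Gaussian features, we compute the limiting power of every witness. The best one is a linear combination of the probability and the log-probability. It strictly improves on Fast-DetectGPT, and its signal survives every fixed weight decay coefficient.
- In the same setting, we determine the exact minimax ROC curve over all detectors. If the passage and the external data have far fewer tokens than the model has parameters, nothing outperforms this one-dimensional witness.

### 1.1 Related works

**Theory of detection.** Sadasivan et al. (2025) and Chakraborty et al. (2024) study the best test between two known distributions. In our model that test needs about $n/d$ tokens, which we show is out of reach when the human distribution is unknown. Zhou et al. (2025) lower bound the power of a given witness, without identifying the optimum. Zhou et al. (2026) prove that Fast-DetectGPT has the expected sign as the temperature tends to zero, and replace the scalar witness by a fine-tuned network. Garces Arias et al. (2026) attribute detectability to truncated decoding. We work at temperature one without truncation, so decoding contributes no signal.

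**Calibration of fitted models.** For two tokens, the witnesses $z$ and $e^z$ give, up to sign, the score test for the calibration slope of Cox (1958) and the test of Spiegelhalter (1986). The benefit of shrinking fitted coefficients goes back to Stein (1956) and Copas (1983). Komaki (1996) expands the gap between plug-in and Bayesian predictive distributions in fixed dimension.

The closest calculation is due to Bai et al. (2021); see also Clarté et al. (2023). They show that binary logistic regression with Gaussian features is over-confident by order $d/n$. Lemmas 3(i) and 4 below are a multi-token counterpart of their expansion and use the same orthogonal decomposition. These works do not bound the power of arbitrary tests.

**Minimax testing.** The terms of $\mu^2$ involving $L^2$ and $Lm$ have the orders known from goodness-of-fit testing (Ingster and Suslina, 2003) and likelihood-free testing (Gerber and Polyanskiy, 2024) at squared separation $d/n$. The term involving $\Lambda d$ has no analogue there. It arises because the null hypothesis was fitted to the alternative, and it dominates for large models. Our converse matches a second moment with a limit law, a device borrowed from small subgraph conditioning (Janson, 1995).

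## 2 Preliminaries

**Task and settings.** Fix a vocabulary size $V\ge2$ and constants $\gamma>0$ and $\lambda\ge0$. Let $\pi$ be the softmax map on $\mathbb R^V$. A context is represented by a feature matrix $F\in\mathbb R^{V\times d}$, and a human draws the next token from $\pi(F\theta_*)$. The parameter $\theta_*$ is an unknown point of
$$\Theta_d=\{\theta\in\mathbb R^d:|\|\theta\|-\gamma|\le d^{-1/4}\}.$$
Different contexts have i.i.d. features. Autoregressively, one attaches an independent $F$ to every prefix and gives different passages different prompts. The pairs $(F_t,X_t)$ along a passage are then i.i.d.

The LLM is trained on a corpus of $n$ human pairs. With $\kappa=d/n$, its parameter is
$$\hat\theta=\arg\min_\theta\Big\{-\frac1n\sum_{i=1}^n\log\pi_{X_i}(F_i\theta)+\frac{\lambda\kappa}2\|\theta\|^2\Big\},$$
and we set $\hat\theta=0$ if there is no unique minimizer. The case $\lambda=0$ is maximum likelihood. The LLM samples from $q_t=\pi(F_t\hat\theta)$.

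A detector observes a new passage $(F_t,X_t)_{t\le L}$. It also observes data $\mathcal D$, consisting of the corpus and $m\ge0$ external human pairs, so it knows $\hat\theta$. Given $\mathcal D$, its false negative rate (FNR) and true negative rate (TNR) are the probabilities of declaring "human" on machine and on human text, respectively. For $\alpha\in(0,1)$, define
$$\mathrm{TNR}^*(\alpha)=\sup\Big\{\inf_{\theta_*\in\Theta_d}\mathbb E(\mathrm{TNR}):\ \sup_{\theta_*\in\Theta_d}\mathbb E(\mathrm{FNR})\le\alpha\Big\},$$
where the outer supremum is over all randomized detectors.

**Baseline methods.** For a witness $w$, the statistic of Zhou et al. (2025) is
$$T_w=\frac{\sum_t[w(\log q_t(X_t))-\mathbb E_{X\sim q_t}w(\log q_t(X))]}{\sqrt{\sum_t\mathrm{Var}_{X\sim q_t}\,w(\log q_t(X))}}.$$
The passage is declared human when $T_w\le z_\alpha=\Phi^{-1}(\alpha)$, where $\Phi$ is the standard normal distribution function. We write $\mathrm{FNR}_w$ and $\mathrm{TNR}_w$ for the resulting rates. Fast-DetectGPT corresponds to $w=\mathrm{id}$.

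**Asymptotic regime.** We let $d,L\to\infty$ with $d+m=o(n)$, while
$$\Delta_n=Ld(d+m+L)/n^2$$
stays bounded. The features are sub-Gaussian with nondegenerate Fisher information. These are Assumptions 1 and 2 of Appendix B, and they hold throughout. Exact optimality also uses Assumption 3, that the entries of $F$ are independent standard normals.

## 3 The optimal witness function

Part (a) identifies the signal of Fast-DetectGPT, and Part (b) finds the best witness. Part (c) constructs a detector that also uses the features. Part (d) shows that it cannot be improved.

**(a) Source of the signal.** Put $\eta=1-\lambda\gamma^2$. Let $v_*$ be the mean, over contexts, of the conditional variance of a human token's log-probability under $\theta_*$.

**Theorem 1 (Fast-DetectGPT).** *Uniformly over $\theta_*\in\Theta_d$, we have $\mathrm{FNR}_{\rm id}=\alpha+o_P(1)$ and*
$$\mathrm{TNR}_{\rm id}=\Phi\big(z_\alpha+\eta\kappa\sqrt{L/v_*}\big)+o_P(1).$$

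The numerator of $T_{\rm id}$ is the derivative of the passage's log-likelihood under a rescaling of $\hat\theta$. At $\lambda=0$, Fast-DetectGPT therefore turns Stein's phenomenon into a test: fresh human text favors a shrunken estimate, wherever $\theta_*$ lies.

**(b) The witness in closed form.** Let $Z\sim N(0,\gamma^2I_V)$ and $q=\pi(Z)$. Define
$$\langle w,w'\rangle_\gamma=\mathbb E\,\mathrm{Cov}_{X\sim q}\big(w(\log q_X),w'(\log q_X)\big),$$
with seminorm $\|w\|_\gamma$, and set
$$h=1-\mathbb E\|q\|^2,\qquad v=\|\mathrm{id}\|_\gamma^2,\qquad c=\langle\mathrm{id},\exp\rangle_\gamma,\qquad u=\|\exp\|_\gamma^2.$$
The witness and its signal strength are
$$w^\star(z)=e^z+\beta z,\qquad \beta=\frac{\eta h-c}{v},\qquad \Lambda=\frac{\|w^\star\|_\gamma^2}{h^2}=\frac{\eta^2}{v}+\frac{uv-c^2}{vh^2}.\tag{1}$$

Let $\mathcal W$ consist of all measurable $w$ on $(-\infty,0)$ with $|w(z)|\le M(1+|z|)$ and $\|w\|_\gamma\ge1/M$. Here $M$ is any constant large enough that $\mathrm{id},w^\star\in\mathcal W$.

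**Theorem 2 (Power of every witness).** *Under Assumption 3, uniformly over $\theta_*\in\Theta_d$ and simultaneously over $w\in\mathcal W$, we have $\mathrm{FNR}_w=\alpha+o_P(1)$ and*
$$\mathrm{TNR}_w=\Phi\Big(z_\alpha+\kappa\sqrt{\Lambda L}\,\frac{\langle w,w^\star\rangle_\gamma}{\|w\|_\gamma\|w^\star\|_\gamma}\Big)+o_P(1).$$

Thus $w^\star$ is optimal at every level $\alpha$. Since the statement is simultaneous in $w$, it covers witnesses learned from $\mathcal D$. The constants $h,c,v$ can be estimated by averaging over the model's own vectors $q_t$, and $\gamma$ by $\|\hat\theta\|$. By Slutsky's theorem, these substitutions leave the limit unchanged.

*An analytical example.* Appendix A shows that $uv>c^2$ always holds, so $w^\star$ strictly improves on the identity. At $\lambda=\gamma^{-2}$ we have $\eta=0$. Fast-DetectGPT is then no better than guessing, while $w^\star$ still succeeds with order $(n/d)^2$ tokens. At $\lambda=0$, Fast-DetectGPT needs $\Lambda v$ times as many tokens as $w^\star$. Appendix A also shows that this factor is unbounded over $V$ and $\gamma$: it diverges as the next-token probabilities approach Zipf's law.

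**(c) Beyond witness functions.** Let $e_x$ be the $x$th basis vector of $\mathbb R^V$. From the passage, compute
$$\varepsilon_t=e_{X_t}-q_t,\qquad G=\sum_tF_t^\top\varepsilon_t,\qquad B=\sum_t\|\varepsilon_t\|^2.$$
Let $G'$ and $B'$ be the same sums over the external data. Define
$$S_2=\frac{G^\top G'}{h\sqrt{dLm}},\qquad S_3=\frac{\|G\|^2/B-d}{\sqrt{2d}},\qquad S=\frac{\mu_1T_{w^\star}-\mu_2S_2-\mu_3S_3}{\mu},$$
with $S_2=0$ if $m=0$. The nonnegative weights are given by
$$\mu_1^2=\frac{\Lambda Ld^2}{n^2},\qquad\mu_2^2=\frac{Lmd}{n^2},\qquad\mu_3^2=\frac{L^2d}{2n^2},\qquad\mu^2=\mu_1^2+\mu_2^2+\mu_3^2.$$
The statistic $S_2$ measures whether the passage's gradient agrees with that of known human text. The statistic $S_3$ measures whether its token gradients agree with each other.

**(d) Statistical guarantees.** The first converse needs no Gaussian assumption.

**Theorem 3 (Impossibility).** *If $\Delta_n\to0$, then $\mathrm{TNR}^*(\alpha)\to\alpha$.*

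**Theorem 4 (Minimax ROC curve).** *Under Assumption 3, for every $\alpha\in(0,1)$,*
$$\mathrm{TNR}^*(\alpha)=\Phi\bigg(z_\alpha+\sqrt{\frac{Ld}{n^2}\Big(\Lambda d+m+\frac L2\Big)}\bigg)+o(1).$$
*If $\mu$ is bounded away from zero, thresholding $S$ attains this curve.*

**Corollary 5 (Optimality of the witness).** *Under Assumption 3, suppose $\mu$ is bounded away from zero. Then $T_{w^\star}$ is asymptotically minimax among all detectors if and only if $m+L=o(d)$.*

These results have the following consequences.

- The logits are worth $\Lambda d$ external human tokens, since $\Lambda d$ and $m$ enter Theorem 4 in the same way. For $L\ll d$, a trained classifier can improve on $w^\star$ in the minimax sense only if it has at least order $d$ fresh human tokens. The original corpus does not help.
- Suppose $\eta>0$, $d\gtrsim n^{2/3}$ and $m\lesssim d$. By Theorems 1 and 3, Fast-DetectGPT has the optimal length requirement $(n/d)^2$ for every admissible feature distribution. The per-token Kullback–Leibler divergence is asymptotic to $d/(2n)$ by Lemma 2. Ignorance of $\theta_*$ therefore squares the required length.
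- For Gaussian features and $m=0$, the critical length is $\min\{n^2/d^2,\ n/\sqrt d\}$, with a transition at $d\asymp n^{2/3}$. Below it, $S_3$ succeeds at lengths where every witness in $\mathcal W$ is powerless.

## 4 Conclusion

Training leaves two traces in a model's probabilities. The logits have the wrong scale, which the log-probability detects. They also carry estimation noise, which the softmax turns into a bias that the probability detects. In the Gaussian model, with $m+L=o(d)$, no detector can exploit anything beyond these two traces. This identifies the witness that AdaDetectGPT seeks and determines when one dimension is enough.

## A Details on the analytic example in Section 3

Cauchy–Schwarz gives $uv\ge c^2$. Equality would force $(q_1-q_2)/(\log q_1-\log q_2)$ to be almost surely constant, which is false. Hence $uv>c^2$ and $\Lambda>0$.

Now take $\lambda=0$. We have $c\ge0$ because both witnesses are increasing. Gaussian integration by parts in $v=\sum_x\mathbb E[Z_xq_x(Z_x-q^\top Z)]$ gives $v=\gamma^2(h-2c)$. Therefore $c\le h/2$, and (1) yields
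$$\Lambda v\ge3/4+uv/h^2.$$

Fix $\rho\in(0,1)$. Let $V\to\infty$ through powers of two, with $\gamma=\sqrt{2\log V}/\rho$. The ranked vector $q$ converges in law in $\ell^1$ to the Poisson–Dirichlet distribution $\mathrm{PD}(\rho,0)$ (Talagrand, 2003, Section 1.2), whose $j$th weight decays as $j^{-1/\rho}$. We use two facts about sampling from these weights (Pitman, 1996).

- A given partition of $k$ draws into blocks of sizes $k_1,\dots,k_j$ has probability $\frac{\rho^{j-1}(j-1)!}{(k-1)!}\prod_{i=1}^j\prod_{l=1}^{k_i-1}(l-\rho)$.
- Given that two draws differ, their weights and the remaining mass are $\mathrm{Dirichlet}(1-\rho,1-\rho,2\rho)$.

The first fact and bounded convergence give $h\to\rho$ and
$$u=\mathbb E\sum_xq_x^3-\mathbb E\|q\|^4\to\rho(1-\rho)/6.$$
Next, $v=\frac12\mathbb E\sum_{x,y}q_xq_y\log^2(q_x/q_y)$. The logarithm of a Gamma variable with shape $s$ has variance $\sum_{j\ge0}(s+j)^{-2}\ge s^{-2}$. The second fact and Fatou's lemma thus give $\liminf v\ge\rho/(1-\rho)^2$. Hence
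$$\liminf\Lambda v\ge\frac34+\frac1{6(1-\rho)},$$
which diverges as $\rho\uparrow1$.

## B Technical assumptions

Write $J(z)=\mathrm{diag}\,\pi(z)-\pi(z)\pi(z)^\top$ and $H=\mathbb E[F^\top J(F\theta_*)F]$. Then $v_*=\theta_*^\top H\theta_*$.

**Assumption 1 (Scaling).** $V,\gamma,\lambda$ are fixed, $d,L\to\infty$, $d+m=o(n)$ and $\Delta_n=O(1)$.

**Assumption 2 (Features).** For a constant $K$, we have $\mathbb E\exp(\|Fy\|^2/K^2)\le2$ for all unit vectors $y$, and $H\succeq I/K$ for all $\theta_*\in\Theta_d$.

**Assumption 3 (Gaussian features).** The entries of $F$ are independent $N(0,1)$ variables.

Assumption 1 implies that
$$\kappa=O(L^{-1/2}),\qquad\sqrt{md}/n=O(L^{-1/2}),\qquad n^{-1/2}=o(L^{-1/2}).\tag{2}$$
Under Assumption 3, splitting $F$ along $\theta_*$ and its orthogonal complement gives
$$H=hI+(v/\gamma^2-h)\,\theta_*\theta_*^\top/\|\theta_*\|^2+o(1)\tag{3}$$
in operator norm. In particular, Assumption 3 implies Assumption 2 for large $d$.

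## C Proofs

### C.1 Notations

Constants $C$ depend only on the fixed quantities in the assumptions and on $M$. Matrix norms are operator norms, except for the Frobenius norm $\|\cdot\|_{\rm F}$. "With high probability" means with probability tending to one. We argue along an arbitrary sequence $\theta_*\in\Theta_d$, which gives uniformity.

Let $P_n$ average over the corpus and $P$ integrate over a fresh $F$. Let $\hat R$ be the unpenalized training loss and $R$ its expectation, so that
$$\nabla R(\theta)=PF^\top\{\pi(F\theta)-\pi(F\theta_*)\}.$$
Put
$$\hat H(\theta)=\nabla^2\hat R(\theta),\qquad g=-\nabla\hat R(\theta_*),\qquad\delta=\hat\theta-\theta_*,\qquad r=4\sqrt{K\kappa}.$$
The external pairs have indices $n+1,\dots,n+m$. We repeatedly use that all derivatives of $\pi$ are bounded, and that $\mathbb E\|F\|_{\rm F}^{2k}\le C_kd^k$ by Minkowski's inequality.

### C.2 Preparatory results

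We need one concentration result (Bobkov and Ledoux, 2000; Ledoux, 2001, Chapter 5). Suppose $\nu$ has density $e^{-W}$, where $W(\theta)-\theta^\top A\theta/2$ is convex and $A\succ0$. If $\phi$ is Lipschitz with $\|A^{-1/2}\nabla\phi\|\le s$ almost everywhere, then
$$\mathbb E_\nu\exp(\phi-\mathbb E_\nu\phi)\le e^{s^2/2}.\tag{4}$$
In particular, $\mathrm{Cov}_\nu(\theta)\preceq A^{-1}$.

**Lemma 1 (Hessians).** *With high probability, $\|P_nF^\top F\|\le C$. Moreover, $\|\sum_{i>n}F_i^\top F_i\|=o_P(n)$, $\|\hat H(\theta_*)-H\|=O_P(\sqrt\kappa)$, and*
$$\sup_{\|\theta-\theta_*\|\le\kappa^{1/4}}\|\hat H(\theta)-H\|=o_P(1).$$

*Proof.* Fix a set of $k$ indices. The exponential Markov inequality and a $1/2$-net of the sphere show that, with probability at least $1-e^{-t}$, the sum over this set satisfies
$$\Big\|\sum_iF_i^\top F_i\Big\|\le C(k+d+t).\tag{5}$$
This proves the first two claims. The third follows from Bernstein's inequality for the sub-exponential variables $y^\top F^\top J(F\theta_*)Fy$, with $y$ in a $1/4$-net.

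For $\theta$ in the stated ball, $P_n\|F(\theta-\theta_*)\|^2\le C\kappa^{1/2}$. Hence at most $k=\lceil C\kappa^{1/4}n\rceil$ indices have $\|F_i(\theta-\theta_*)\|>\kappa^{1/8}$. Apply (5) to all sets of size $k$, with $t=d+k\log(en/k)=o(n)$. A union bound shows that these indices contribute $o_P(1)$ to $\hat H(\theta)-\hat H(\theta_*)$, uniformly in $\theta$. The others contribute at most $C\kappa^{1/8}$, since $J$ is Lipschitz. ∎

**Lemma 2 (The trained model).** *We have*
$$\delta=H^{-1}g+o_P(\sqrt\kappa),\qquad\delta^\top H\delta=\kappa+o_P(\kappa),\qquad\nabla R(\hat\theta)=H\delta+O_P(\kappa),$$
*and*
$$\hat\theta^\top\nabla R(\hat\theta)=\eta\kappa+o_P(L^{-1/2}).\tag{6}$$

*Proof.* The vector $H^{-1/2}g$ averages $n$ i.i.d. centered isotropic vectors whose norms have fourth moment $O(d^2)$. Thus $g^\top H^{-1}g$ has mean $\kappa$ and variance $O(d^2/n^3+d/n^2)=o(\kappa^2)$.

The penalized loss is convex and has gradient $O_P(\sqrt\kappa)$ at $\theta_*$. By Lemma 1, it is $(2K)^{-1}$-strongly convex within distance $\kappa^{1/4}$ of $\theta_*$, with high probability. It then has a unique minimizer, with $\|\delta\|=O_P(\sqrt\kappa)$ and
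$$0=-g+\lambda\kappa\hat\theta+(H+o_P(1))\delta.$$
This gives the first two claims, and shows that $\|\delta\|\le r$ with high probability. The third claim holds because $\nabla^2R$ is Lipschitz.

For (6), put $z=F\theta_*$ and
$$\omega_y=z^\top\{\pi(z+Fy)-\pi(z)-J(z)Fy\}.$$
Since $\nabla\hat R(\hat\theta)=-\lambda\kappa\hat\theta$, we have the identity
$$\hat\theta^\top\nabla R(\hat\theta)=\delta^\top\nabla R(\hat\theta)-\lambda\kappa\,\theta_*^\top\hat\theta+\theta_*^\top g-\theta_*^\top(\hat H(\theta_*)-H)\delta-(P_n-P)\omega_\delta.$$
The first two terms sum to $\eta\kappa+o_P(\kappa)$, and the third is $O_P(n^{-1/2})$.

In the fourth term, replacing $\delta$ by $H^{-1}g$ costs $o_P(\kappa)$. Given the features, $g$ is centered with covariance $\hat H(\theta_*)/n$. The resulting term is therefore $O_P(\sqrt{\kappa/n})=o_P(\kappa)$.

We bound the last term uniformly over $\|y\|\le r$. Note that $\omega_0=0$ and
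$$|\omega_y-\omega_{y'}|\le C\|z\|\,\|F(y-y')\|.$$
By Cauchy–Schwarz, the part on $\{\|z\|>\kappa^{-1/4}\}$ contributes at most
$$Cr\big[(P_n+P)\|z\|^2\mathbf 1\{\|z\|>\kappa^{-1/4}\}\big]^{1/2}=o_P(\kappa),$$
because $\|z\|$ is sub-Gaussian.

The remaining part is bounded by $C\kappa^{-1/4}\|Fy\|^2$, so its sub-exponential norm is $O(\kappa^{3/4})$. Take a $\kappa r$-net of the ball with at most $(3/\kappa)^d$ points. Bernstein's inequality bounds the deviations on this net by $O_P(\kappa^{3/4}\sqrt{\kappa\log(1/\kappa)})$. Passing to the whole ball costs $O_P(\kappa r)$. Both terms are $o_P(\kappa)$, so (2) gives (6). ∎

We next describe likelihood ratios. Given $\hat\theta$, let $Q$ be the law of one machine pair and let $\langle\cdot,\cdot\rangle_Q$ be the inner product of $L^2(Q)$. From now on, $Z=F\hat\theta$ and $q=\pi(Z)$. Define
$$f_\theta(F,x)=\frac{\pi_x(F\theta)}{q_x}-1,\qquad\bar f_\theta=\mathbb E_Q[f_\theta\mid Z,X],\qquad\tilde w=w(\log q_X)-\sum_xq_xw(\log q_x).$$
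Let $\Gamma$ be the orthogonal projection onto $\hat\theta^\perp$. The *coordinates* $(a,\xi,\tau)$ of $\theta$ are defined by $\theta=(1-a)\hat\theta+\xi$, $\xi=\Gamma\theta$ and $\tau=\|\xi\|$.

**Lemma 3 (Gaussian expansions).** *Grant Assumption 3 and suppose $\gamma/2\le\|\hat\theta\|\le2\gamma$. If the coordinates of $\theta$ and $\theta'$ satisfy $|a|,\tau,|a'|,\tau'\le1$, then:*

*(i)* $\|\bar f_\theta+a\,\widetilde{\mathrm{id}}+\tau^2\,\widetilde{\exp}\|_Q\le C(a^2+\tau^3)$.

*(ii)* $\langle f_\theta,f_{\theta'}\rangle_Q=\langle\bar f_\theta,\bar f_{\theta'}\rangle_Q+(h+\epsilon)\,\xi^\top\xi'$, *where* $|\epsilon|\le C(|a|+\tau+|a'|+\tau'+|\|\hat\theta\|-\gamma|)$.

*Proof.* Let $k_x(y)=\pi_x(Z+y)/q_x$. Its derivatives up to order three are bounded by $Ce^{2\|y\|}$, uniformly in $Z$. Moreover,
$$\nabla k_x(0)=e_x-q,\qquad\mathrm{tr}\,\nabla^2k_x(0)=\|e_x-q\|^2-\mathrm{tr}\,J(Z)=-2(q_x-\|q\|^2).$$
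We have $1+f_\theta=k_X(-aZ+F\xi)$. Under $Q$, the vector $F\xi\sim N(0,\tau^2I_V)$ is independent of $(Z,X)$. Expand to second order and average over $F\xi$. This gives (i), with a pointwise error of at most $C(a^2+\tau^3)e^{C\|Z\|}$.

Given $Z$, the vectors $Y=-aZ+F\xi$ and $Y'=-a'Z+F\xi'$ are jointly Gaussian with cross-covariance $(\xi^\top\xi')I_V$. Keep their marginals fixed and change the cross-covariance to $sI_V$, with $s$ between $0$ and $\xi^\top\xi'$. Gaussian integration by parts gives
$$\frac{d}{ds}\mathbb E[k_x(Y)k_x(Y')]=\mathbb E[\nabla k_x(Y)^\top\nabla k_x(Y')].$$
The right side differs from $\|e_x-q\|^2$ by at most $C(|a|+\tau+|a'|+\tau')e^{C\|Z\|}$. Integrate over $s$, then over $(Z,X)$, and use $\sum_xq_x\|e_x-q\|^2=1-\|q\|^2$. This proves (ii). ∎

**Lemma 4 (Location of the human parameter).** *Under Assumption 3, we have $\|\nabla R(\hat\theta)\|^2=h\kappa+o_P(\kappa)$. The coordinates of $\theta_*$ satisfy*
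$$\tau^2=\kappa/h+o_P(\kappa),\qquad a=\beta\kappa/h+o_P(L^{-1/2}).$$

*Proof.* Since $\theta_*^\top H^{-1}g=O_P(n^{-1/2})$, Lemma 2 gives $\theta_*^\top\delta=o_P(\sqrt\kappa)$. By (3), $H\delta=h\delta+o_P(\sqrt\kappa)$. Hence $\|\delta\|^2=\kappa/h+o_P(\kappa)$, which also proves the first claim.

Next, $a=\hat\theta^\top\delta/\|\hat\theta\|^2=o_P(\sqrt\kappa)$ and $\tau^2=\|\delta\|^2-a^2\|\hat\theta\|^2$. This gives the formula for $\tau^2$ and shows that $a^2+\tau^3=o_P(\kappa)$.

The mean of $\widetilde{\mathrm{id}}=\hat\theta^\top F^\top(e_X-q)$ on human text equals both $-\hat\theta^\top\nabla R(\hat\theta)$ and $\langle\widetilde{\mathrm{id}},\bar f_{\theta_*}\rangle_Q$. Comparing (6) with Lemma 3(i) gives
$$a(v+o_P(1))+\tau^2(c+o_P(1))=\eta\kappa+o_P(L^{-1/2}).$$
Solving for $a$ completes the proof. ∎

For the converses, draw $\theta_*$ from the prior $N(0,\gamma^2I/d)$. It belongs to $\Theta_d$ with high probability, so the preceding lemmas remain valid under the joint law. Let $\Pi$ be the posterior given $\mathcal D$. By Markov's inequality, a $\mathcal D$-measurable set containing $\theta_*$ with high probability has posterior mass $1-o_P(1)$.

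**Lemma 5 (The posterior).** *There is a $\mathcal D$-measurable probability measure $\nu$, with mean $\bar\theta$, having the following properties.*

*(i) The total variation distance between $\nu$ and $\Pi$ is $o_P(1)$.*

*(ii) With high probability, (4) holds with $A=(1-o(1))nH$. Also, $\mathbb E_\nu(\|\theta-\hat\theta\|-r)_+=O_P(n^{-1/2})$.*

*(iii) $\|G'\|=O_P(\sqrt{md})$ and $\|\bar\theta-\hat\theta\|=O_P(\kappa+\sqrt{md}/n+n^{-1/2})$.*

*(iv) Under Assumption 3, $h\Gamma\bar\theta=\Gamma G'/n+o_P(L^{-1/2})$.*

*Proof.* Let $\nu$ have density proportional to $e^{-nU}$, where
$$U(\theta)=-\frac1n\sum_{i\le n+m}\log\pi_{X_i}(F_i\theta)+\frac{\kappa}{2\gamma^2}\|\theta\|^2+K^2(\|\theta-\hat\theta\|-r)_+^2.$$

(i) Without the last term, this is the posterior. That term only lowers the unnormalized density outside the ball of radius $r$ around $\hat\theta$. This ball has posterior mass $1-o_P(1)$.

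(ii) All three terms are convex. Within distance $2r$ of $\hat\theta$, the first has Hessian at least $(1-o_P(1))H$ by Lemma 1. Beyond that distance, the last has Hessian at least $K^2I\succeq H$. Thus (4) applies. Under $\nu$, the variable $\|\theta-\hat\theta\|$ then has variance $O(1/n)$ and median at most $r$, with high probability. This proves the second assertion. It also shows that $\|\bar\theta-\hat\theta\|\le2r$ with high probability.

(iii) Given the corpus, $G'$ is an i.i.d. sum with mean $-m\nabla R(\hat\theta)$ and total variance $O(md)$. Since $m^2\kappa\le md$, the bound on $G'$ follows.

Put $b_i=\mathbb E_\nu\pi(F_i\theta)-\pi(F_i\bar\theta)$. Integration by parts gives $\mathbb E_\nu\nabla U=0$. The gradient of the first term of $U$ equals $-\lambda\kappa\hat\theta-G'/n$ at $\hat\theta$. Expand it from $\hat\theta$ to $\bar\theta$ using Lemma 1, and bound the last term of $U$ using (ii). This yields
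$$(H+o_P(1))(\bar\theta-\hat\theta)=\frac{G'}n+(\lambda-\gamma^{-2})\kappa\hat\theta-\frac1n\sum_{i\le n+m}F_i^\top b_i+O_P(n^{-1/2}).\tag{7}$$

For an array $y=(y_i)$, write $|y|_k=(n^{-1}\sum_{i\le n+m}\|y_i\|^k)^{1/k}$. Lemma 1 and Cauchy–Schwarz show that, with high probability, every array of vectors satisfies
$$\Big\|\frac1n\sum_iF_i^\top y_i\Big\|\le C|y|_2.\tag{8}$$
Applying (4) to the rows of $F_i$ gives
$$\mathbb E_\nu\|F_i(\theta-\bar\theta)\|^k\le C_k(\|F_i\|_{\rm F}^2/n)^{k/2}.\tag{9}$$
The linear term in the Taylor expansion of $b_i$ vanishes, so (9) gives $|b|_2=O_P(\kappa)$. Now (7) and (8) prove (iii).

(iv) Multiply (7) by $\Gamma$. We have $\Gamma\hat\theta=0$, and $\Gamma H=h\Gamma+o_P(1)$ by (3). In view of (2) and (iii), it suffices to prove
$$\Gamma\,\frac1n\sum_iF_i^\top b_i=o_P(\kappa).\tag{10}$$

We first identify $\Sigma=\mathrm{Cov}_\nu(\theta)$. By (i) and Lemma 4, $\|\theta-\hat\theta\|^2\ge(1-o(1))\kappa/h$ on a set of $\nu$-mass $1-o_P(1)$. By (iii), $\|\bar\theta-\hat\theta\|^2=o_P(\kappa)$. Hence
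$$\mathrm{tr}\,\Sigma\ge\kappa/h-o_P(\kappa).$$
On the other hand, $\Sigma\preceq A^{-1}$, and $A^{-1}-I/(nh)$ has trace norm $o(\kappa)$ by (3). Therefore $D=\Sigma-I/(nh)$ satisfies $\mathrm{tr}|D|=o_P(\kappa)$ and $\|D\|=O_P(1/n)$. It follows that
$$|FDF^\top|_1\le\frac1n\sum_i\mathrm{tr}(F_i|D|F_i^\top)=o_P(\kappa),\qquad|FDF^\top|_3=O_P(\kappa).$$
Hölder's inequality gives $|FDF^\top|_2=o_P(\kappa)$. Since $\mathbb E\|FF^\top-dI_V\|^2=O(d)$, we conclude that
$$|F\Sigma F^\top-(\kappa/h)I_V|_2=o_P(\kappa).$$

Let $\chi=\frac12\sum_j\partial_j^2\pi$. Expand $b_i$ to second order and bound the remainder by (9) with $k=3$. This gives
$$|b-(\kappa/h)\chi(F\bar\theta)|_2=o_P(\kappa).$$
Since $\chi$ is Lipschitz, replacing $\bar\theta$ by $\theta_*$ costs $O_P(\kappa^{3/2})$. Given $\theta_*$, the i.i.d. sum $n^{-1}\sum_iF_i^\top\chi(F_i\theta_*)$ has total variance $O(\kappa)$. By rotation invariance, its mean is a bounded multiple of $\theta_*$. Finally, $\Gamma\theta_*=-\Gamma\delta=o_P(1)$. Together with (8), these facts prove (10). ∎

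### C.3 Proof of Theorem 1

Condition on $\mathcal D$. The numerator of $T_{\rm id}$ sums the i.i.d. variables $\hat\theta^\top F_t^\top\varepsilon_t$, whose third moments are bounded with high probability. Their mean is zero on machine text. By (6), it is $-\eta\kappa+o_P(L^{-1/2})$ on human text. In both cases, their variance is $v_*+O(\|\delta\|)$.

The squared denominator sums i.i.d. variables with mean $v_*+O(\|\delta\|)$ and bounded variance. Since $v_*$ is bounded away from zero, the Berry–Esseen and Chebyshev inequalities give the result. ∎

### C.4 Proof of Theorem 2

We have $|\log q_x|\le\log V+2\|Z\|$. Each moment of $\tilde w$ is therefore bounded uniformly over $\mathcal W$, under both authors. The density of $Z$ converges to that of $N(0,\gamma^2I_V)$ in every polynomially weighted $L^1$ norm. Hence
$$\langle\tilde w,\tilde w'\rangle_Q=\langle w,w'\rangle_\gamma+o_P(1)$$
simultaneously over $w,w'\in\mathcal W$.

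Lemmas 3(i) and 4 give
$$\|\bar f_{\theta_*}+(\kappa/h)\widetilde{w^\star}\|_Q=o_P(L^{-1/2}).$$
The human law of $(Z,X)$ has density $1+\bar f_{\theta_*}$ with respect to its machine law. On human text, $\tilde w$ therefore has mean $-(\kappa/h)\langle w,w^\star\rangle_\gamma+o_P(L^{-1/2})$ and variance $\|w\|_\gamma^2+o_P(1)$. On machine text, it has mean zero and the same limiting variance. By Cauchy–Schwarz, all errors are uniform in $w$.

The Berry–Esseen and Chebyshev bounds used for Theorem 1 depend only on these moments. Applying them and substituting $\|w^\star\|_\gamma=h\sqrt\Lambda$ proves the theorem. ∎

### C.5 Proof of Theorem 3

Let $\theta^\circ$ be the projection of $\theta$ onto the ball of radius $r$ around $\hat\theta$, and put
$$\mathcal L=\int\prod_{t\le L}\{1+f_{\theta^\circ}(F_t,X_t)\}\,\nu(d\theta).$$
By Lemma 5(i), the measure $\mathcal L\,dQ^{\otimes L}$ is within $o_P(1)$ in total variation of the law of a human passage given $\mathcal D$.

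For $j=1,2$, the $j$th derivative of $f_\theta$ in a unit direction $y$ is bounded by $C\|Fy\|^je^{2\|F(\theta-\hat\theta)\|}$. Thus $\theta\mapsto f_\theta\in L^2(Q)$ has bounded first and second derivatives on the ball. Since $f_{\hat\theta}=0$, we have $\|f_{\theta^\circ}\|_Q\le Cr$. By Lemma 5(ii) and (iii), the mean $f^0=\mathbb E_\nu f_{\theta^\circ}$ satisfies
$$\|f^0\|_Q\le C\|\mathbb E_\nu\theta^\circ-\hat\theta\|+Cr^2=O_P(\kappa+\sqrt{md}/n+n^{-1/2}).$$

Let $\theta,\theta'$ be independent draws from $\nu$. Independence of the passage pairs gives
$$\int\mathcal L^2\,dQ^{\otimes L}=\mathbb E(1+\langle f_{\theta^\circ},f_{\theta'^\circ}\rangle_Q)^L\le\mathbb E\exp(L\langle f_{\theta^\circ},f_{\theta'^\circ}\rangle_Q).$$
Apply (4) first in $\theta$, with Lipschitz constant $CLr$, and then in $\theta'$, with Lipschitz constant $CL\|f^0\|_Q$. The right side is at most
$$\exp\{CL^2d/n^2+L\|f^0\|_Q^2(1+CL/n)\}.$$
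This is $1+o_P(1)$ when $\Delta_n\to0$. Since $\mathcal L$ has mean one, the human and machine laws of the passage given $\mathcal D$ are within $o_P(1)$ in total variation.

Every detector therefore has prior-averaged TNR at most its prior-averaged FNR plus $o(1)$. The prior gives $\Theta_d$ mass $1-o(1)$, so $\mathrm{TNR}^*(\alpha)\le\alpha+o(1)$. Random guessing attains $\alpha$. ∎

### C.6 Proof of Theorem 4 and Corollary 5

Pass to a subsequence along which $\mu_1,\mu_2,\mu_3$ converge, and use the same symbols for their limits. The case $\mu=0$ follows from Theorem 3, because $\Lambda>0$. Assume $\mu>0$.

**Achievability.** Condition on the corpus and on $\theta_*$. Take a plane containing $\theta_*$ and $\hat\theta$. The tokens, the residuals and $T_{w^\star}$ depend on the features only through their restrictions to this plane. The components of $G$ and $G'$ orthogonal to it are therefore
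$$\sqrt B\,\zeta\qquad\text{and}\qquad\sqrt{B'}\,\zeta',$$
where $\zeta,\zeta'$ are independent $N(0,I_{d-2})$ vectors, independent of those restrictions and of the tokens.

Under both authors, $B/L\to h$ in probability. If $\mu_2>0$, then $m\gtrsim d$ and likewise $B'/m\to h$. In every case, $B'\le2m$.

Let $\iota=1$ for a human passage and $\iota=0$ for a machine passage. The components of $G$ and $G'$ within the plane are
$$-\iota L\nabla R(\hat\theta)+O_P(\sqrt L)\qquad\text{and}\qquad-m\nabla R(\hat\theta)+O_P(\sqrt m).$$
Using Lemma 4 and $L+m=o(n)$, we obtain
$$S_2=\sqrt{\frac{BB'}{h^2Lm}}\,\frac{\zeta^\top\zeta'}{\sqrt d}+\iota\mu_2+o_P(1),\qquad S_3=\frac{\|\zeta\|^2-d}{\sqrt{2d}}+\iota\mu_3+o_P(1).$$
If $\mu_2=0$, then $S_2$ is tight and its weight vanishes. The variable $\zeta^\top\zeta'/\|\zeta\|$ is standard normal and independent of $\zeta$. Combining these facts with Theorem 2 gives
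$$S\Rightarrow N(-\iota\mu,1).\tag{11}$$
For $\alpha'<\alpha$, the rule $S\le z_{\alpha'}$ eventually meets the FNR constraint. Letting $\alpha'\uparrow\alpha$ shows that $\liminf\mathrm{TNR}^*(\alpha)\ge\Phi(z_\alpha+\mu)$.

The same decomposition when $\mu_2>0$, and Lemma 5(iii) when $\mu_2=0$, also give
$$L\|G'\|^2/(hn^2)=\mu_2^2+o_P(1).\tag{12}$$

**The second moment.** Work under the Gaussian prior. In the coordinates $(a,\xi,\tau)$, define
$$\mathcal G=\{\theta:|a-\beta\kappa/h|\le\epsilon_nL^{-1/2},\ |\tau^2-\kappa/h|\le\epsilon_n\kappa\}.$$
If $\epsilon_n\to0$ slowly enough, Lemmas 4 and 5(i) give $\nu(\mathcal G)=1-o_P(1)$. Put
$$\mathcal L=\int_{\mathcal G}\prod_{t\le L}\{1+f_\theta(F_t,X_t)\}\,\nu(d\theta).$$

By Lemma 3(i), $\bar f_\theta=-(\kappa/h)\widetilde{w^\star}+o(L^{-1/2})$ in $L^2(Q)$, uniformly on $\mathcal G$. Lemma 3(ii) then provides a positive deterministic sequence $\epsilon\to0$ such that, with high probability, all $\theta,\theta'\in\mathcal G$ satisfy
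$$L\langle f_\theta,f_{\theta'}\rangle_Q\le\mu_1^2+\epsilon+Lh\,\xi^\top\xi'+\epsilon L|\xi^\top\xi'|.$$
Write $\Psi(t)=\mathbb E_{\nu\otimes\nu}\exp(t\xi^\top\xi')$. Bounding the second moment as in Section C.5 and applying Hölder's inequality gives
$$\int\mathcal L^2\,dQ^{\otimes L}\le e^{\mu_1^2+\epsilon}\,\Psi\Big(\frac{Lh}{1-\epsilon}\Big)^{1-\epsilon}\{\Psi(L)+\Psi(-L)\}^{\epsilon}.\tag{13}$$

By (4), the moment generating function of $\xi=\Gamma\theta$ is bounded by that of $N(\Gamma\bar\theta,s^2I_d)$, where
$$s^2=\|\Gamma A^{-1}\Gamma\|=(1+o_P(1))/(nh).$$
Use this comparison for $\xi$ and then for $\xi'$, and evaluate the Gaussian integral. For $|t|s^2<1$, this gives
$$\Psi(t)\le(1-t^2s^4)^{-d/2}\exp\Big\{\frac{t\|\Gamma\bar\theta\|^2}{1-ts^2}\Big\}.$$
We have $Ls^2\to0$ and $dL^2h^2s^4/2\to\mu_3^2$ in probability. Lemma 5(iv) and (12) give $Lh\|\Gamma\bar\theta\|^2\le\mu_2^2+o_P(1)$. Hence $\Psi(\pm L)=O_P(1)$, and (13) is at most $e^{\mu^2}+o_P(1)$.

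**The converse.** Let $\mathbb E_0$ and $\mathbb E_1$ average over the prior, the data, and a machine or human passage, respectively. Set $\mathcal L=0$ on a data event of vanishing probability, chosen so that
$$\mathbb E_0\mathcal L^2\le e^{\mu^2}+o(1).$$
By Lemma 5(i) and $\nu(\mathcal G)=1-o_P(1)$,
$$\mathbb E_1\varphi=\mathbb E_0(\mathcal L\varphi)+o(1)\tag{14}$$
uniformly over functions $\varphi$ of the data and the passage with values in $[0,1]$.

Let $N$ be standard normal, $\ell(x)=e^{-\mu x-\mu^2/2}$ and $\ell_j=\min(\ell,j)$. By (11) and (14),
$$\mathbb E_0[\mathcal L\,\ell_j(S)]\to\mathbb E\ell_j(N-\mu)=\mathbb E[\ell(N)\ell_j(N)].$$
Since $\mathbb E\ell(N)^2=e^{\mu^2}$, expanding the square yields
$$\limsup\mathbb E_0\{\mathcal L-\ell_j(S)\}^2\le\mathbb E\{\ell(N)-\ell_j(N)\}^2=:\sigma_j^2,$$
and $\sigma_j\to0$ as $j\to\infty$.

Now let $\varphi$ be the probability of declaring "human" for any detector that meets the FNR constraint. Then $\mathbb E_0\varphi\le\alpha+o(1)$. With $k=\ell(z_\alpha)$, we have $\ell_j(S)\varphi\le k\varphi+(\ell_j(S)-k)_+$. Thus (14) and Cauchy–Schwarz give
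$$\limsup\mathbb E_1\varphi\le k\alpha+\mathbb E(\ell(N)-k)_++\sigma_j=\Phi(z_\alpha+\mu)+\sigma_j.$$
Let $j\to\infty$. The worst-case expected TNR over $\Theta_d$ is at most $\mathbb E_1\varphi+o(1)$, which proves Theorem 4.

For Corollary 5, return to the original sequence. By Theorems 2 and 4, $T_{w^\star}$ attains the minimax curve exactly when
$$\mu^2-\mu_1^2=\mu^2\,\frac{m+L/2}{\Lambda d+m+L/2}\to0.$$
Since $\mu$ is bounded above and away from zero, this is equivalent to $m+L=o(d)$. ∎

## D Broader impact and limitation

In our model, the length needed for detection grows quadratically with the number of training tokens per parameter. This is a reason for caution when judging authorship from short passages.

The results are asymptotic, and we report no experiments. They assume a correctly specified linear softmax model, independent features across contexts, a fixed vocabulary and exact sampling. The formula for $w^\star$ and the exact minimax constant also require Gaussian features. Truncated decoding, post-training and domain shift give deployed models additional sources of signal. Our converses do not cover those sources, and a learned witness may exploit them.
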